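\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic,algorithm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hf}{\frac{1}{2}}
\allowdisplaybreaks

\begin{document}
\title{Byzantine-Resilient Online Resource Allocation on Normal Cayley Networks: Beyond the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decentralized online resource allocation when each benign agent may have up to $b$ Byzantine neighbors. Existing error bounds for robust aggregation of dual variables require the attack to be weak relative to the spectral gap. We remove this requirement on normal Cayley networks, whose generating sets are closed under conjugation. They include every connected Cayley graph of a finite abelian group. Our aggregation rule clips second differences of the dual variables. Let $M$ be the number of agents, $\tau$ the least number of generators outside a proper subgroup, and $\delta$ a known bound on the Byzantine fraction. Suppose that the network is known, $b\le\tau/(160\ln M)$, the costs are convex and Lipschitz on bounded sets, and the optimal solutions obey a known sublinear bound on their path length. Broadcasting one dual vector per time period, our algorithm then has sublinear dynamic regret and time-averaged constraint violation $O(\min\{\delta,b/\tau\}\ln M)+o(1)$. The spectral gap enters only the sublinear terms. On every such network, two lower bounds for arbitrary algorithms match this guarantee within a factor $O(\ln M)$. A possible Byzantine set of density $\delta\le1/2$ forces average violation $\Omega(\delta)$, and if only the local bound is imposed, $b\ge\tau$ forces constant average violation. The proof rests on an entropy inequality for second differences of random walks.
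\end{abstract}

\section{Introduction}\label{sec1}
In decentralized online resource allocation, a network of agents repeatedly divides a time-varying demand among its members. The aim is to keep the accumulative cost low and to meet the demand in the long run, as in economic dispatch for smart grids. The agents coordinate by passing dual variables, or prices, to their neighbors. A faulty or compromised agent can pass arbitrary prices, and is called Byzantine \cite{lamport}. Since information spreads slowly through large networks, we would like a defense whose long-run error does not depend on the speed of mixing. This paper constructs one for a broad family of homogeneous networks.

Byzantine-resilient resource allocation is studied with a central server in \cite{turan}, and without one in \cite{dual}. Our starting point is the online problem of Wang, Ling, Wai and Tian \cite{source}. They filter the dual variables by the trimmed mean ($TM$), or by other robust rules preceded by adaptive clipping \cite{arc}. They prove linear bounds on dynamic regret and accumulative constraint violation, and argue by analogy with consensus optimization that both are unavoidable. Their theorem requires $\rho\le(1-\kappa)^2/(64H)$, where $\rho$ is the contraction constant of the rule, $1-\kappa$ measures the spectral gap, and $H$ is the number of benign agents.

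The spectral gap plays the same role in Byzantine-resilient consensus optimization \cite{wu,he,gaucher}. The work of \cite{he} needs the Byzantine weight in each neighborhood to be at most of the order of the squared gap. The work of \cite{gaucher} tolerates $b$ Byzantine neighbors when the benign subgraph has algebraic connectivity above $4b$, and exhibits networks on which $2b$ is insufficient. It notes that particular architectures might tolerate more \cite[Remark 3.6]{gaucher}. On a long ring with links of range $r$, these conditions do not allow even one Byzantine neighbor, although every agent has $2r$ neighbors.

Protocols that relay individual values along many paths are not limited by the spectral gap \cite{dolev,koo,maurer,dibaji}. However, their agents forward and store information about distant agents. It is therefore natural to ask whether the spectral gap is the price of using a single dual vector per agent. We show that on normal Cayley networks it is not. Our contributions are the following.

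\noindent\textbf{C1)} We propose second-difference clipping ($SDC$), a memoryless aggregation rule for a known normal Cayley network. If $b\le\tau/(160\ln M)$, it reduces every attack on a recursion with bounded inputs to an additional input. The average relative size of this input is $O(\min\{\delta,b/\tau\}\ln M)$, whatever the spectral gap.

\noindent\textbf{C2)} Under the same condition, and for bounded convex problems with sublinear path length, we obtain sublinear dynamic regret and a violation slope of this order. We prove that no algorithm improves the order of the slope, or the tolerable $b$ in the purely local attack model, by more than $O(\ln M)$.

\noindent\textbf{C3)} We show that a sharper analysis of $TM$ could not give this result. On a family of rings with vanishing Byzantine fraction, the violation slope of the $TM$-based algorithm of \cite{source} tends to the largest possible value, while ours tends to zero.

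Several ingredients come from elsewhere. Testing signals against relations that hold in the absence of faults is the principle of analytical redundancy \cite{chow}. Bounding first differences of a random walk by its entropy production is known from \cite{erschler,bdky}. Our choice of weights adapts the leverage-reducing reweighting of \cite{cohen}. Logarithms of the group order also act as a dimension in the sparsification of Cayley graphs \cite{bklm,bkmt}. The new step is to turn the entropy bound into local tests on second differences, and to show that the tests remain valid when the errors they let through are fed back into the network.

\noindent\textbf{Paper Organization:} Section \ref{sec2} states the problem. Section \ref{sec3} shows how $TM$ fails on long rings. Section \ref{sec4} develops our algorithm, and Section \ref{sec5} gives the upper and lower bounds. Section \ref{sec6} concludes. All proofs are in the appendices.

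\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For $X\in\mathbb{R}^{M\times d}$ with rows $X_i$, let $\|X\|_{\max}:=\max_i\|X_i\|$. For $A\in\mathbb{R}^{M\times M}$, $\|A\|_\infty$ is the largest absolute row sum, so $\|AX\|_{\max}\le\|A\|_\infty\|X\|_{\max}$. A bar denotes the average over all $M$ agents. The projection of $x$ onto the origin-centered ball of radius $c$ is $clip_c(x)$. Finally, $\nu(x):=x/\|x\|$ for $x\ne0$ and $\nu(0):=0$.

\section{PROBLEM STATEMENT}\label{sec2}
The agents are the elements of a finite group $\cM$ of order $M\ge2$, with identity $1$. Let $\cS\subseteq\cM\setminus\{1\}$ be a generating set of size $m$, closed under inversion and conjugation. The neighbors of agent $i$ are $\cN_i:=\{is:s\in\cS\}$. We call this graph a \emph{normal Cayley network}. Closure under conjugation is automatic in abelian groups. Resilience will be governed by
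\begin{align}\label{tau}
\tau:=\min\{|\cS\setminus\cK|:\ \cK\text{ is a proper subgroup of }\cM\}.
\end{align}

\textbf{Example} (Circulant networks): Let $\cM=\mathbb{Z}_M$, written additively. The \emph{ring of range} $r<M/2$ has $\cS=\{\pm1,\ldots,\pm r\}$. A proper subgroup contains no two consecutive integers, so $\tau\ge r$. In contrast, the algebraic connectivity is $O(r^3/M^2)$. If $M$ is prime, then $\tau=m$ for \emph{every} choice of $\cS$. This includes arbitrarily irregular choices of generators with absolute values in $[r,2r)$. For $M>6r$, such networks contain no triangles, and their algebraic connectivity is $O(mr^2/M^2)$.

The agents are split into a Byzantine set $\cB$ and a nonempty benign set $\cH$ of size $H$. We call $\cB$ \emph{$(b,\delta)$-admissible} if
\begin{align}
|\cN_i\cap\cB|\le b\ \ \text{for all }i\in\cH,\qquad |\cB|\le\delta M.
\end{align}
Taking $\delta=1$ gives the purely local model of \cite{koo,source}. The agents know the network and the bounds $b$ and $\delta$, but not $\cB$. Byzantine agents are omniscient, may collude, and may send different vectors to different neighbors. A missing message is read as zero. The vector received from agent $j$ is denoted by $\check\lambda_j$, with the recipient left implicit.

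In period $t$, each benign agent selects $P_i^t\in\Omega_i\subset\mathbb{R}^d$. It then observes the gradient of its cost $C_i^t$ at $P_i^t$, together with the average demand $D^t$. Following \cite{source}, the benchmark $\{P_i^{t*}\}_{i\in\cH}$ is an optimal solution of
\begin{align}\label{oracle}
\min_{P_i\in\Omega_i}\ \sum_{i\in\cH}C_i^t(P_i)\quad s.t.\quad\sum_{i\in\cH}(P_i-D^t)=0.
\end{align}
The dynamic regret and accumulative constraint violation are
\begin{align}
R_\cH^T&:=\sum_{t=1}^T\sum_{i\in\cH}\big[C_i^t(P_i^t)-C_i^t(P_i^{t*})\big],\\
V_\cH^T&:=\Big\|\sum_{t=1}^T\frac1H\sum_{i\in\cH}(P_i^t-D^t)\Big\|.
\end{align}
Throughout, $\psi>0$ bounds $\|P-D^t\|$ for all $P\in\Omega_i$. Hence every allocation has $V_\cH^T\le\psi T$. We call $\limsup_{T}V_\cH^T/T$ the \emph{violation slope}.

\section{RESOURCE ALLOCATION WITH THE TRIMMED MEAN}\label{sec3}
\subsection{The Existing Algorithm}
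After the dual variables and parameters are rescaled by powers of $M$, the algorithm of \cite{source} starts from $\lambda_i^1=0$ and reads
\begin{align}
P_i^{t+1}&=\arg\min_{P\in\Omega_i}\Big\{\langle P,\nabla C_i^t(P_i^t)+\lambda_i^t\rangle\notag\\
&\hspace{7em}+\frac{1}{2\alpha}\|P-P_i^t\|^2\Big\},\label{primal}\\
\lambda_i^{t+\hf}&=\lambda_i^t+\beta(P_i^t-D^t-\theta\lambda_i^t),\label{olddual}\\
\lambda_i^{t+1}&=AGG\big(\lambda_i^{t+\hf},\{\check\lambda_j^{t+\hf}\}_{j\in\cN_i}\big).\label{oldagg}
\end{align}
For $d=1$, the rule $AGG$ may be $TM$. It drops the $b$ largest and $b$ smallest received values, and averages the rest with the agent's own value.

\subsection{Vulnerability on Large Networks}
\begin{proposition}\label{p1}
Consider the ring of range $r\ge3$ with $M=r^4$ and $d=1$. Let $\cB$ consist of the multiples of $r$, so that $b=2$ and $\delta=1/r$. There are a time-invariant feasible problem with zero costs and an attack with the following property. If $\alpha T\to\infty$, $\beta T\to\infty$, $\beta\to0$ and $0\le\theta=O(1)$ as $T\to\infty$, then \eqref{primal}--\eqref{oldagg} with $TM$ satisfy
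\begin{align}
\lim_{T\to\infty}V_\cH^T/T\ge(1-7/r^2)\,\psi.
\end{align}
\end{proposition}

These conditions include the parameter choices in the theorems of \cite{source}. The proof is in Appendix \ref{appD}. The cause of the failure is that distant regions balance their demands through a price gradient. On a long ring this gradient is much larger than any one agent's input. An attacker shifts the trimmed mean by a fraction of the gradient at every hop, and the shifts add up.

\section{BYZANTINE-RESILIENT RESOURCE ALLOCATION BY SECOND-DIFFERENCE CLIPPING}\label{sec4}
A steady gradient cancels when the prices of two opposite neighbors $is$ and $is^{-1}$ are averaged. We therefore test the difference between this average and the price of agent $i$. The main task is to show that this second difference is small, however large the gradient is.

For $g\in\cM$, define the permutation matrix $Z_g$ by $(Z_gX)_i=X_{ig}$. For $s\in\cS$, let
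\begin{align}\label{delta}
\Delta_s:=\frac{Z_s+Z_{s^{-1}}}{2}-I=-\frac{(Z_s-I)(Z_{s^{-1}}-I)}{2}.
\end{align}
Weights $\{w_s\}_{s\in\cS}$ are called \emph{invariant} if $0<w_s\le\frac1{16m}$ and $w_s=w_{s^{-1}}=w_{gsg^{-1}}$ for all $s$ and $g$. They define
\begin{align}
L:=-\sum_{s\in\cS}w_s\Delta_s,\quad W:=I-L,\quad Q_t:=\exp(-tL).
\end{align}
Both $W$ and $Q_t$ are symmetric and doubly stochastic. The spectral gap $\gamma$ is the second smallest eigenvalue of $L$. We define the \emph{sensitivity} of a generator $s$ as
\begin{align}\label{sens}
\ell_s:=\int_0^\infty\|(Z_s-I)Q_t\|_\infty^2\,dt.
\end{align}

\noindent\textbf{Description of the weight design.} The weights depend only on the network and are computed once.

\noindent\textbf{Step 1 (Initialization)}: Set $w_s=\frac1{16m}$ for all $s\in\cS$.

\noindent\textbf{Step 2 (Halving)}: Compute the sensitivities, and halve $w_s$ simultaneously for all $s$ with $w_s\ell_s>4\ln M/\tau$. Repeat until there is no such $s$.

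Lemma \ref{l2} shows that this procedure stops. In the algorithm and the theorems, $w_s$, $\ell_s$, $W$ and $\gamma$ refer to its output.

\noindent\textbf{Description of $SDC_U$.} The parameter $U$ bounds the input that an agent adds to its dual variable in one period.

\noindent\textbf{Step 1 (Second differences)}: For each $s\in\cS$, agent $i$ forms
\begin{align*}
y_{i,s}:=\tfrac12(\check\lambda_{is}+\check\lambda_{is^{-1}})-\lambda_i.
\end{align*}
\noindent\textbf{Step 2 (Clipping and averaging)}: With $c_s:=5U\ell_s$, it returns
\begin{align}\label{sdc}
SDC_U(\lambda_i,\{\check\lambda_j\}_{j\in\cN_i}):=\lambda_i+\sum_{s\in\cS}w_s\,clip_{c_s}(y_{i,s}).
\end{align}

We keep the primal update \eqref{primal} and use the dual updates
\begin{align}
\lambda_i^{t+\hf}&=\lambda_i^t+\beta\big(P_i^{t+1}-D^t-\theta\nu(\lambda_i^t)\big),\label{dual}\\
\lambda_i^{t+1}&=SDC_{2\beta\psi}\big(\lambda_i^{t+\hf},\{\check\lambda_j^{t+\hf}\}_{j\in\cN_i}\big).\label{agg}
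\end{align}
Algorithm \ref{alg} collects these steps. In each period, an agent broadcasts one vector in $\mathbb{R}^d$ and spends $O(md)$ operations on aggregation. It keeps no record of past messages.

\begin{algorithm}[t]
\caption{Online resource allocation with $SDC$}\label{alg}
\begin{algorithmic}
\STATE Compute $\{w_s,\ell_s\}_{s\in\cS}$ by the weight design.
\STATE Each benign agent picks $P_i^1\in\Omega_i$ and sets $\lambda_i^1=0$.
\FOR{$t=1$ to $T$, each benign agent $i$}
\STATE Play $P_i^t$, then observe $\nabla C_i^t(P_i^t)$ and $D^t$.
\STATE Obtain $P_i^{t+1}$ from \eqref{primal} and $\lambda_i^{t+\hf}$ from \eqref{dual}.
\STATE Exchange the half-step dual variables with $\cN_i$.
\STATE Obtain $\lambda_i^{t+1}$ from \eqref{agg}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Update \eqref{dual} differs from \eqref{olddual} in two ways. It uses the new primal iterate, as in \cite{yu}. It also regularizes by $\theta\|\lambda\|$ instead of $\frac\theta2\|\lambda\|^2$, which corresponds to relaxing the equality constraint to a ball. We choose the radius to cover the aggregation error. Adjusting a constraint by the worst-case effect of an attack also appears in \cite{turan}, where the constraint is tightened.
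\end{remark}

\section{THEORETICAL ANALYSIS}\label{sec5}
Our upper bounds use the following assumptions.

\begin{assumption}\label{a1}
The network is a normal Cayley network, $\cB$ is $(b,\delta)$-admissible, and $b\le\tau/(160\ln M)$.
\end{assumption}

\begin{assumption}\label{a2}
For each $i\in\cH$ and each $t$, the set $\Omega_i$ is compact and convex, and $C_i^t$ is convex and differentiable. For all $P\in\Omega_i$, we have $\|\nabla C_i^t(P)\|\le\varphi$ and $\|P-D^t\|\le\psi$. Problem \eqref{oracle} is feasible, and
\begin{align}
1+\frac1{M\psi}\sum_{t=2}^T\sum_{i\in\cH}\|P_i^{t*}-P_i^{t-1*}\|\le\Upsilon\le T.
\end{align}
The positive constants $\varphi$, $\psi$, $\Upsilon$ and the horizon $T$ are known.
\end{assumption}

We write $\delta_0:=\min\{\delta,2b/\tau\}$.

\subsection{The Aggregation Rule}
The first theorem concerns arbitrary bounded inputs. To state it, we give each Byzantine agent a \emph{virtual} dual variable that follows the linear recursion. It is used only in the analysis and is unrelated to what that agent sends.

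\begin{theorem}\label{t1}
Suppose that Assumption \ref{a1} holds. For all $i\in\cM$, let $\lambda_i^1=0$ and $\lambda_i^{t+\hf}=\lambda_i^t+u_i^t$, where $\|u_i^t\|\le U$. Let $\Lambda^t$ and $\Lambda^{t+\hf}$ collect these vectors as rows. Suppose that benign agents obtain $\lambda_i^{t+1}$ by $SDC_U$, and set $\lambda_j^{t+1}:=(W\Lambda^{t+\hf})_j$ for $j\in\cB$. Under every attack and for every $t$, the error $e^t:=\Lambda^{t+1}-W\Lambda^{t+\hf}$ satisfies
\begin{align}
\|e^t\|_{\max}&\le\frac{80\,b\ln M}{\tau}\,U\le\frac U2,\label{t1a}\\
\frac1M\sum_{i\in\cM}\|e_i^t\|&\le40\,\delta_0\,U\ln M.\label{t1b}
\end{align}
Moreover, $e_i^t=0$ whenever $i$ has no Byzantine neighbor.
\end{theorem}

\begin{remark}
The proof, in Appendix \ref{appA}, rests on the inequality
\begin{align}\label{key}
\sum_{s\in\cS}w_s\sum_{t\ge0}\|\Delta_sW^t\|_\infty\le5\ln M,
\end{align}
which follows from Lemmas \ref{l1} and \ref{l3}. Second differences are bounded by squares of first differences, and these squares are paid for by the entropy of the random walk. The entropy never exceeds $\ln M$, however long the walk takes to mix.
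\end{remark}

\subsection{Dynamic Regret and Constraint Violation}
\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. Set
\begin{align*}
\alpha=\frac{2\psi}{\varphi}\sqrt{\frac\Upsilon T},\quad
\beta=\frac{\varphi}{4\psi}\sqrt{\frac\gamma T},\quad
\theta=80\,\delta_0\psi\ln M.
\end{align*}
Under every attack, Algorithm \ref{alg} satisfies
\begin{align}
R_\cH^T&\le\varphi\psi M\big(2\sqrt{\Upsilon T}+4\sqrt{T/\gamma}\big),\label{t2a}\\
V_\cH^T&\le168\,\delta_0\psi T\ln M+9\psi\,T^{3/4}\gamma^{-1/4}.\label{t2b}
\end{align}
In addition, $\gamma\ge1/(4mM^2)$.
\end{theorem}

\begin{remark}
The proof is in Appendix \ref{appB}. The regret is sublinear when $\Upsilon=o(T)$, and the only linear term involves neither $\gamma$ nor $d$. On the rings of Proposition \ref{p1}, Assumption \ref{a1} holds for large $r$, and the slope is at most $672\,\psi\ln r/r$. On every circulant network of prime order, the theorem allows a fraction $1/(160\ln M)$ of each benign agent's neighbors to be Byzantine.
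\end{remark}

\subsection{Lower Bounds for Arbitrary Algorithms}
The next theorem allows randomization, unlimited memory and communication, and a trusted coordinator that does not know the Byzantine set. Its proof, in Appendix \ref{appC}, is an indistinguishability argument of a standard kind \cite{sundaram}.

\begin{theorem}\label{t3}
Fix a normal Cayley network and any algorithm.

(i) Let $\cB_0\subset\cM$ satisfy $|\cB_0|\le M/2$. There is a time-invariant problem satisfying Assumption \ref{a2} with $\Upsilon=1$ such that, either with no attack or under an attack by $\cB_0$,
\begin{align}
\mathbb{E}\,V_\cH^T\ge\frac{|\cB_0|}{2M}\,\psi T.
\end{align}

(ii) If $b\ge\tau$, there is a $(b,1)$-admissible set $\cB_0$ with connected complement and $M/3\le|\cB_0|\le M/2$. For this set, (i) gives $\mathbb{E}\,V_\cH^T\ge\psi T/6$.
\end{theorem}

\begin{remark}
Let Assumption \ref{a1} hold, and let $\delta^*$ be the largest density of a $(b,\delta)$-admissible set. Replacing $\delta$ by $\delta^*$ leaves the admissible sets unchanged, and $\delta^*\le1/21$ by Lemma \ref{l4}. Hence the smallest worst-case violation slope over all algorithms lies in
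\begin{align*}
\big[\,\delta^*\psi/2,\ \ 168\,\delta^*\psi\ln M\,\big].
\end{align*}
In the purely local model, the slope tends to zero when $b\ln M/\tau\to0$, whereas no algorithm has slope below $\psi/6$ when $b\ge\tau$. Thus $\tau$ determines the resilience of every normal Cayley network within a logarithmic factor.
\end{remark}

\begin{remark}
Assumption \ref{a1} allows $b\ge1$ only if the degree is at least $160\ln M$. On good expanders, spectral conditions such as that of \cite{gaucher} can be better than ours by a logarithmic factor. We have not optimized the constants. The agents must also know which neighbor corresponds to which generator.
\end{remark}

\section{CONCLUSIONS AND FUTURE WORK}\label{sec6}
On normal Cayley networks with $b\le\tau/(160\ln M)$, clipping second differences removes the spectral gap from the long-run error of Byzantine-resilient online resource allocation. The resulting algorithm broadcasts one dual vector per period. Its violation slope and its local tolerance are within a logarithmic factor of those of any algorithm. We do not know whether memoryless rules can avoid this factor. Networks without conjugation-invariant generators also remain open, since our proof needs the shifts to commute with the mixing matrix.

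\appendices
\section{Proof of Theorem \ref{t1}}\label{appA}
\begin{IEEEproof}
Let $u^t$ collect the inputs and set $e^0:=0$. Since $\Lambda^{t+1}=W\Lambda^{t+\hf}+e^t$, we have
\begin{align}
\Lambda^{t+\hf}=\sum_{k=1}^tW^{t-k}(u^k+e^{k-1}).
\end{align}
We use induction on $t$. Suppose that $\|e^k\|_{\max}\le U$ for all $k<t$. By Lemma \ref{l3}, every $s\in\cS$ satisfies
\begin{align}\label{envelope}
\|\Delta_s\Lambda^{t+\hf}\|_{\max}\le2U\sum_{k\ge0}\|\Delta_sW^k\|_\infty\le5U\ell_s=c_s.
\end{align}

For $j\in\cB$, we have $e_j^t=0$ by definition. For $i\in\cH$, \eqref{sdc} gives
\begin{align}
e_i^t=\sum_{s\in\cS}w_s\big[clip_{c_s}(y_{i,s})-(\Delta_s\Lambda^{t+\hf})_i\big].
\end{align}
Let $\cS_i$ be the set of generators $s$ with $is\in\cB$ or $is^{-1}\in\cB$. If $s\notin\cS_i$, then $y_{i,s}=(\Delta_s\Lambda^{t+\hf})_i$. By \eqref{envelope} this vector is not clipped, so the bracket vanishes. If $s\in\cS_i$, both vectors in the bracket have norm at most $c_s$. Therefore,
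\begin{align}\label{local}
\|e_i^t\|\le10U\sum_{s\in\cS_i}w_s\ell_s.
\end{align}
We have $|\cS_i|\le2b$, and $w_s\ell_s\le4\ln M/\tau$ by Lemma \ref{l2}. This proves \eqref{t1a} and completes the induction. It also shows that $e_i^t=0$ when $\cS_i$ is empty.

A fixed $s$ belongs to $\cS_i$ for at most $2|\cB|$ agents $i$. Summing \eqref{local} and applying Lemma \ref{l1}, we obtain
\begin{align}
\sum_{i\in\cM}\|e_i^t\|\le20U|\cB|\sum_{s\in\cS}w_s\ell_s\le40\,\delta MU\ln M.
\end{align}
Together with \eqref{t1a}, this gives \eqref{t1b}.
\end{IEEEproof}

\noindent\textbf{Supporting Lemmas for Theorem \ref{t1}}

We first record some facts about invariant weights. We have $Z_gZ_h=Z_{gh}$ and $L=\sum_sw_s(I-Z_s)$. Invariance under conjugation implies that $L$, $W$ and $Q_t$ commute with every $Z_g$. We can write $Q_t=\sum_gp_t(g)Z_g$. Here $p_t$ is the law of the continuous-time walk that starts at $1$ and jumps from $g$ to $gs$ at rate $w_s$. Since $\|\sum_ga(g)Z_g\|_\infty=\sum_g|a(g)|$,
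\begin{align}\label{kernel}
\|(Z_s-I)Q_t\|_\infty=\sum_{g\in\cM}|p_t(g)-p_t(gs)|.
\end{align}
The right-hand side is unchanged when $s$ is inverted. The left-hand side is unchanged when $s$ is conjugated. Hence $\ell_s=\ell_{s^{-1}}=\ell_{gsg^{-1}}$.

\begin{lemma}\label{l1}
All invariant weights satisfy $\sum_{s\in\cS}w_s\ell_s\le2\ln M$.
\end{lemma}
\begin{IEEEproof}
For $t>0$, $p_t$ is positive because $\cS$ generates $\cM$. Let $h(t):=-\sum_gp_t(g)\ln p_t(g)\in[0,\ln M]$. The forward equation is $\dot p_t(g)=\sum_sw_s[p_t(gs^{-1})-p_t(g)]$. Thus
\begin{align}
h'(t)&=\sum_{s\in\cS}w_s\sum_{g\in\cM}p_t(g)\ln\frac{p_t(g)}{p_t(gs)}\notag\\
&\ge\frac12\sum_{s\in\cS}w_s\Big(\sum_{g\in\cM}|p_t(g)-p_t(gs)|\Big)^2,
\end{align}
where the last step is Pinsker's inequality. Integrating over $(0,\infty)$ and using \eqref{kernel} proves the claim.
\end{IEEEproof}

\begin{lemma}\label{l2}
The weight design stops after at most $4\tau\log_2M$ halving passes. Its output is invariant and satisfies
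\begin{align}
\max_{s\in\cS}w_s\ell_s\le\frac{4\ln M}{\tau},\qquad\frac1{4mM^2}\le\gamma\le\frac18.
\end{align}
\end{lemma}
\begin{IEEEproof}
The symmetries of $\ell_s$ show that every pass preserves invariance. Suppose that a pass changes $L$ to $L'$. These matrices commute, so
\begin{align*}
\exp(-tL)=\exp(-tL')\exp(-t(L-L')).
\end{align*}
The last factor is stochastic, because no weight increases. By \eqref{sens}, no sensitivity decreases during the pass.

Consequently, once $w_s$ has been halved, $w_s\ell_s>2\ln M/\tau$ holds at all later stages. By Lemma \ref{l1}, fewer than $\tau$ generators are ever halved. By \eqref{tau}, the remaining generators lie in no proper subgroup. They therefore define a connected spanning graph whose edges keep the weight $\frac1{16m}$.

A connected graph on $M$ vertices has algebraic connectivity at least $2(1-\cos(\pi/M))\ge4/M^2$ \cite{fiedler}. Hence $\gamma\ge1/(4mM^2)$ at every stage. Also, all eigenvalues of $L$ are at most $2\sum_sw_s\le1/8$.

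The $\ell_1$ distance from $p_t$ to the uniform law is at most $\sqrt M\exp(-\gamma t)$. By \eqref{kernel}, $\ell_s\le2M/\gamma\le8mM^3$. If $w_s$ has been halved $k\ge1$ times, then
\begin{align*}
\frac1M<\frac{2\ln M}{\tau}<w_s\ell_s\le2^{-k}M^3,
\end{align*}
so $k\le4\log_2M$. This bounds the number of passes. The bound on $w_s\ell_s$ is the stopping condition.
\end{IEEEproof}

\begin{lemma}\label{l3}
For all invariant weights and all $s\in\cS$,
\begin{align}
\int_0^\infty\|\Delta_sQ_t\|_\infty\,dt\le\ell_s,\qquad
\sum_{t\ge0}\|\Delta_sW^t\|_\infty\le\frac52\ell_s.
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $q_t:=\|\Delta_sQ_t\|_\infty$ and $x_t:=\|\Delta_sW^t\|_\infty$. Both are nonincreasing and at most $2$. Both decay geometrically, since $\Delta_s$ annihilates constants and the eigenvalues of $W$ on their orthogonal complement lie in $[7/8,1-\gamma]$.

\noindent\textbf{Continuous time:} By \eqref{delta} and commutation,
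\begin{align}
\Delta_sQ_t=-\tfrac12\big[(Z_s-I)Q_{t/2}\big]\big[(Z_{s^{-1}}-I)Q_{t/2}\big].
\end{align}
The two brackets have the same norm. Therefore $q_t\le\frac12\|(Z_s-I)Q_{t/2}\|_\infty^2$, and integration gives the first claim. By monotonicity, the sums over integers satisfy
\begin{align}\label{qsums}
\sum_{t\ge0}q_t\le2+\ell_s,\qquad2\sum_{t\ge0}q_{2t}\le4+\ell_s.
\end{align}

\noindent\textbf{Discrete time:} The matrix $N:=I-16L$ is stochastic. The matrices $W^t$ and $Q_t$ are mixtures of its powers, with mixing laws $\mathrm{Binomial}(t,1/16)$ and $\mathrm{Poisson}(t/16)$, respectively. The total variation distance between $\mathrm{Binomial}(t,p)$ and $\mathrm{Poisson}(tp)$ is at most $p$ \cite{barbour}. Hence $\|W^t-Q_t\|_\infty\le1/8$. From $W^{2t}-Q_{2t}=(W^t+Q_t)(W^t-Q_t)$, we obtain
\begin{align}
x_{2t}\le q_{2t}+\tfrac18(x_t+q_t).
\end{align}
Let $X:=\sum_{t\ge0}x_t<\infty$. Monotonicity and \eqref{qsums} give
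\begin{align}
X\le2\sum_{t\ge0}x_{2t}\le4+\ell_s+\tfrac14(X+2+\ell_s),
\end{align}
so $X\le6+\frac53\ell_s$.

It remains to absorb the constant. The total jump rate is at most $1/16$, so $p_t(1)\ge1-t/16$. The differences in \eqref{kernel} sum to zero. Their absolute sum is thus at least $2(p_t(1)-p_t(s))\ge2(1-t/8)$. It follows that
\begin{align*}
\ell_s\ge\int_0^84(1-t/8)^2\,dt=\frac{32}3,
\end{align*}
and $X\le(\frac9{16}+\frac53)\ell_s\le\frac52\ell_s$.
\end{IEEEproof}

\section{Proof of Theorem \ref{t2}}\label{appB}
\begin{IEEEproof}
Assumption \ref{a1} gives $\theta\le\psi$. Define $g_i^t:=P_i^{t+1}-D^t$ for $i\in\cH$ and $g_i^t:=0$ for $i\in\cB$. We apply Theorem \ref{t1} with
\begin{align*}
u_i^t=\beta(g_i^t-\theta\nu_i^t),\qquad\nu_i^t:=\nu(\lambda_i^t),\qquad U=2\beta\psi.
\end{align*}
It yields $\|e^t\|_{\max}\le\beta\psi$ and $\|\bar e^t\|\le\beta\theta$.

\noindent\textbf{Bounding the disagreement:} Let $\Pi$ subtract the average row. Since $\Lambda^{t+1}=W(\Lambda^t+u^t)+e^t$,
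\begin{align*}
\|\Pi\Lambda^{t+1}\|_F\le(1-\gamma)\|\Pi\Lambda^t\|_F+3\beta\psi\sqrt M.
\end{align*}
With $\Lambda^1=0$ and the Cauchy--Schwarz inequality, this gives
\begin{align}\label{disagree}
\sum_{i\in\cM}\|\lambda_i^t-\bar\lambda^t\|\le\frac{3M\beta\psi}{\gamma}.
\end{align}

\noindent\textbf{Bounding the dual drift:} As $W$ is doubly stochastic,
\begin{align}\label{mean}
\bar\lambda^{t+1}=\bar\lambda^t+\beta\bar g^t-\beta\theta\bar\nu^t+\bar e^t.
\end{align}
This increment has norm at most $3\beta\psi$. For every $i$,
\begin{align*}
\langle\bar\lambda^t,\nu_i^t\rangle\ge\|\lambda_i^t\|-\|\lambda_i^t-\bar\lambda^t\|\ge\|\bar\lambda^t\|-2\|\lambda_i^t-\bar\lambda^t\|.
\end{align*}
By \eqref{disagree}, $\langle\bar\lambda^t,\bar\nu^t\rangle\ge\|\bar\lambda^t\|-6\beta\psi/\gamma$. We also have $\langle\bar\lambda^t,\bar e^t\rangle\le\beta\theta\|\bar\lambda^t\|$. When we expand the square in \eqref{mean}, the two terms proportional to $\theta\|\bar\lambda^t\|$ cancel. Using $\theta\le\psi$ and $9/2\le1/\gamma$, we obtain
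\begin{align}\label{drift}
\frac{\|\bar\lambda^{t+1}\|^2-\|\bar\lambda^t\|^2}{2\beta}\le\langle\bar\lambda^t,\bar g^t\rangle+\frac{7\beta\psi^2}{\gamma}.
\end{align}

\noindent\textbf{Bounding the regret:} For $i\in\cH$, let
\begin{align*}
a_i^t:=\|P_i^{t*}-P_i^t\|^2-\|P_i^{t*}-P_i^{t+1}\|^2.
\end{align*}
The optimality condition of \eqref{primal} implies
\begin{align*}
\langle\nabla C_i^t(P_i^t)+\lambda_i^t,P_i^{t+1}-P_i^{t*}\rangle\le\frac{a_i^t-\|P_i^{t+1}-P_i^t\|^2}{2\alpha}.
\end{align*}
Young's inequality gives
\begin{align*}
\langle\nabla C_i^t(P_i^t),P_i^t-P_i^{t+1}\rangle\le\frac{\alpha\varphi^2}2+\frac{\|P_i^{t+1}-P_i^t\|^2}{2\alpha}.
\end{align*}
Adding these inequalities and using convexity, we get
\begin{align}\label{onestep}
&C_i^t(P_i^t)-C_i^t(P_i^{t*})\notag\\
&\qquad\le\langle\lambda_i^t,P_i^{t*}-P_i^{t+1}\rangle+\frac{a_i^t}{2\alpha}+\frac{\alpha\varphi^2}2.
\end{align}
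Each $\Omega_i$ has diameter at most $2\psi$. Feasibility of the benchmark gives $\sum_{i\in\cH}(P_i^{t*}-P_i^{t+1})=-M\bar g^t$. Hence, by \eqref{disagree},
\begin{align}\label{cross}
\sum_{i\in\cH}\langle\lambda_i^t,P_i^{t*}-P_i^{t+1}\rangle\le-M\langle\bar\lambda^t,\bar g^t\rangle+\frac{6M\beta\psi^2}{\gamma}.
\end{align}
The diameter bound also gives
\begin{align*}
\|P_i^{t*}-P_i^t\|^2-\|P_i^{t-1*}-P_i^t\|^2\le4\psi\|P_i^{t*}-P_i^{t-1*}\|,
\end{align*}
so $\sum_t\sum_{i\in\cH}a_i^t\le4\psi^2M\Upsilon$. Summing \eqref{onestep} and substituting \eqref{cross} and \eqref{drift}, we arrive at
\begin{align}\label{master}
&R_\cH^T+\frac{M\|\bar\lambda^{T+1}\|^2}{2\beta}\notag\\
&\quad\le\frac{2\psi^2M\Upsilon}{\alpha}+\frac{\alpha\varphi^2MT}{2}+\frac{13M\beta\psi^2T}{\gamma}\notag\\
&\quad\le\varphi\psi M\big(2\sqrt{\Upsilon T}+4\sqrt{T/\gamma}\big).
\end{align}
This proves \eqref{t2a}.

\noindent\textbf{Bounding the violation:} If $T<1/\gamma$, then \eqref{t2b} follows from $V_\cH^T\le\psi T$. Let $T\ge1/\gamma$. The gradient bound gives $R_\cH^T\ge-2\varphi\psi MT$. Since $\Upsilon\le T$, \eqref{master} yields $\|\bar\lambda^{T+1}\|^2\le16\beta\varphi\psi T$. Equivalently,
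\begin{align*}
\|\bar\lambda^{T+1}\|/\beta\le8\psi\,T^{3/4}\gamma^{-1/4}.
\end{align*}
Summing \eqref{mean} over $t$, we obtain
\begin{align}
\Big\|\sum_{t=1}^T\bar g^t\Big\|\le2\theta T+8\psi\,T^{3/4}\gamma^{-1/4}.
\end{align}
For $i\in\cH$, we have $\sum_t(P_i^t-D^t)=\sum_tg_i^t+P_i^1-P_i^{T+1}$. Lemma \ref{l4} gives $M/H\le21/20$. Therefore,
\begin{align}
V_\cH^T\le\frac{21}{20}\big(2\theta T+8\psi\,T^{3/4}\gamma^{-1/4}\big)+2\psi.
\end{align}
Because $T^{3/4}\gamma^{-1/4}\ge1/\gamma\ge8$, this implies \eqref{t2b}. The lower bound on $\gamma$ is part of Lemma \ref{l2}.
\end{IEEEproof}

\noindent\textbf{Supporting Lemma for Theorem \ref{t2}}
\begin{lemma}\label{l4}
Under Assumption \ref{a1}, $|\cB|\le H/20$.
\end{lemma}
\begin{IEEEproof}
We may assume that $\cB$ is nonempty. The network is connected and $\cH$ is nonempty, so the principal submatrix of $L$ on $\cB$ is positive definite. Thus there is $f\in\mathbb{R}^M$ with $f=0$ on $\cH$ and $Lf=1$ on $\cB$. Let $c:=\|Lf\|_{\max}\ge1$.

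The integral $\int_0^\infty Q_tLf\,dt$ equals $f$ minus a constant vector. Lemma \ref{l3} therefore gives $\|\Delta_sf\|_{\max}\le\ell_sc$. For $i\in\cH$, $(\Delta_sf)_i$ vanishes for all but at most $2b$ generators. By Lemma \ref{l2},
\begin{align*}
|(Lf)_i|\le2b\cdot\frac{4\ln M}{\tau}\,c\le\frac c{20},\qquad i\in\cH.
\end{align*}
Hence the maximum defining $c$ is attained on $\cB$, and $c=1$. The entries of $Lf$ sum to zero, so $|\cB|\le H/20$.
\end{IEEEproof}

\section{Proof of Theorem \ref{t3}}\label{appC}
\begin{IEEEproof}
(i) Let all costs and demands be zero, and fix a unit vector $v$. Set $\Omega_j=\{\psi v\}$ for $j\in\cB_0$. For the other agents, let $\Omega_i$ be the origin-centered ball of radius $\psi$. Since $|\cB_0|\le M/2$, problem \eqref{oracle} has a time-invariant optimal solution both for $\cH=\cM$ and for $\cH=\cM\setminus\cB_0$.

In the first execution, all agents are benign. In the second, the agents in $\cB_0$ are Byzantine and behave exactly as in the first. With the same random bits, $Y:=\sum_t\sum_{i\notin\cB_0}P_i^t$ is the same in both executions. The two violations add up to
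\begin{align}
\frac{\big\|Y+|\cB_0|\psi Tv\big\|}{M}+\frac{\|Y\|}{M-|\cB_0|}\ge\frac{|\cB_0|}{M}\,\psi T.
\end{align}
One of them has expectation at least half of this bound.

(ii) Let $\cK$ attain the minimum in \eqref{tau}. We may replace $\cK$ by the subgroup generated by $\cS\cap\cK$. Each left coset of $\cK$ then induces a connected subgraph, and each agent has exactly $\tau$ neighbors outside its coset. Let $n\ge2$ be the number of cosets. Contracting them gives a connected graph, so some $\lceil n/2\rceil$ cosets have a connected union. Let $\cB_0$ be the complement of this union. It is $(b,1)$-admissible, and its density is $\lfloor n/2\rfloor/n\in[1/3,1/2]$.
\end{IEEEproof}

\section{Proof of Proposition \ref{p1}}\label{appD}
\begin{IEEEproof}
There are $H=r^4-r^3$ benign agents. Number them consecutively around the ring, and regard their variables as $H$-periodic functions of $x\in\mathbb{Z}$. Each has one Byzantine neighbor and $k:=r-1$ benign neighbors on either side.

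Let all costs and demands be zero. The $2r^2+1$ agents represented by $|x|\le r^2$ have $\Omega_x=\{\psi\}$. The others, which we call flexible, have $\Omega_x=[-\psi,\psi]$. The problem is feasible because $2r^2+1\le H/2$.

The Byzantine agents always send a value above all benign values. Then $TM$ drops their messages and those of the two benign neighbors with the smallest values. Its output is at least the average obtained by dropping any other two benign neighbors. Dropping the two farthest neighbors on one side shows that, for both signs,
\begin{align}\label{tmshift}
\lambda_x^{t+1}\ge\mathbb{E}\,\lambda_{x\pm1+\xi}^{t+\hf},
\end{align}
where $\xi$ is uniform on $\{-(k-1),\ldots,k-1\}$.

Define $f(x):=x^2/r^2$ for $|x|\le r^2$, and $f(x):=2|x|-r^2$ otherwise. Its derivative is $(2/r^2)$-Lipschitz. Also, $\mathbb{E}(\xi\pm1)^2=k(k-1)/3+1\le r^2/2$. Choose the sign that points toward $0$, with either sign at $x=0$. Then
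\begin{align}\label{huber}
\mathbb{E}f(x\pm1+\xi)\le f(x)-a(x),
\end{align}
where $a(x):=2\min\{|x|/r^2,1\}-\frac12\in[-\frac12,\frac32]$. For all $x$ and $t$, we have $a(x)+P_x^t/\psi\ge\frac12$.

Take $T$ so large that $\beta\theta\le1/6$. Define $z_1:=-1$ and $z_{t+1}:=(1-\beta\theta)z_t+\frac14$. We claim that
\begin{align}\label{barrier}
\lambda_x^{t+\hf}\ge\beta\psi\,(z_t-f(x))\quad\text{for all }x\in\mathbb{Z}.
\end{align}
This holds for $t=1$. If it holds for $t$, then \eqref{tmshift} and \eqref{huber} give
\begin{align}\label{pricelow}
\lambda_x^{t+1}\ge\beta\psi\,(z_t-f(x)+a(x)).
\end{align}
Substituting this into \eqref{olddual} and using $f\ge0$, we obtain
\begin{align*}
\frac{\lambda_x^{t+\frac32}}{\beta\psi}\ge(1-\beta\theta)z_t-f(x)+\frac12-\frac32\beta\theta\ge z_{t+1}-f(x).
\end{align*}
This proves \eqref{barrier}, and hence \eqref{pricelow}, for all $t$.

The sequence $z_t$ is increasing, and it gains at least $1/8$ per step while $\beta\theta z_t\le1/8$. Thus $z_t\ge\min\{(t-9)/8,\,1/(8\beta\theta)\}$, with $1/0=\infty$. Every agent has a representative with $|x|\le H$. Since $\beta\to0$ and $\theta$ is bounded, \eqref{pricelow} shows that, for large $T$, all benign prices exceed a fixed $c>0$ whenever $t\ge1+1/\beta$.

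By \eqref{primal}, every flexible agent reaches $-\psi$ within another $\lceil2\psi/(\alpha c)\rceil$ periods and stays there. This takes $o(T)$ periods in total. Therefore,
\begin{align*}
\lim_{T\to\infty}\frac{V_\cH^T}{T}=\Big(1-\frac{2(2r^2+1)}{r^4-r^3}\Big)\psi\ge\Big(1-\frac7{r^2}\Big)\psi.
\end{align*}
\end{IEEEproof}

\end{document}
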